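# Accelerated Multiplicative Weights Update Converges with Two Agents and Can Cycle with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Accelerated Multiplicative Weights Update (A-MWU) of Feng, Panageas and Wang on products of simplices. Their saddle avoidance theorem describes the limit of the iterates when a limit exists, but A-MWU is not a descent method. We ask: "For which objectives can A-MWU use any amount of momentum and still converge?" The dividing line lies between degree two and degree three. For every quadratic objective, convex or not, A-MWU converges to a KKT point from every initialization. With the exponential step this holds for every constant momentum below one and every step-size up to $4/(3L)$, and the constant is sharp. In contrast, we give a three-player game with no spurious local minima in which an open set of trajectories cycles forever and spends almost all of its time near saddle points.

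## 1 Introduction

The problem studied in this paper is
$$\min_{x\in\mathcal M}f(x),\qquad \mathcal M=\Delta_1\times\dots\times\Delta_n,$$
where each $\Delta_i$ is a probability simplex and $f$ is a polynomial. Degree two covers standard quadratic programs and all two-player and polymatrix potential games. Degree three covers three-player potential games.

The Multiplicative Weights Update (MWU) is well understood here. It improves $f$ monotonically [BE67, PPP17], converges pointwise for quadratics on a simplex [LA83], and almost always avoids strict saddle points [PPW19]. Feng, Panageas and Wang [FPW22] obtained A-MWU from the Riemannian Accelerated Gradient Descent (RAGD) of [ZS18]. They studied its saddle avoidance and left convergence as a hypothesis. They also advise choosing the parameter $\mu$ as a lower bound on a convexity constant. A smaller $\mu$ means more momentum, so it matters whether too much momentum can do harm.

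The results we know do not decide this. The usual non-convex convergence proofs are Euclidean and cap the momentum [WCP17, DGB23]. For momentum on the logarithms of the weights, convergence in games is known near strict equilibria [LM13, LGMB24]. A recent non-convergence example for regularized learning without momentum relies on a non-analytic objective [APPS26].

*Table 1: Comparison with related results.*

| | Momentum | Objective | Conclusion |
|---|---|---|---|
| MWU [LA83] | none | quadratic | converges |
| Projected gradient [WCP17] | capped by curvature | quadratic | converges |
| Accelerated leader [LGMB24] | undamped | finite game | converges locally |
| A-MWU [FPW22] | from RAGD | smooth | convergence assumed |
| A-MWU (this work) | any constant in $(0,1)$ | quadratic | converges globally |
| A-MWU (this work) | close to 1 | cubic | can cycle |

Our contributions are as follows.

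- We find a Lyapunov function for A-MWU on arbitrary quadratics. It gives pointwise convergence, and almost sure convergence to a pure equilibrium in generic two-player and polymatrix potential games. It also shows that averaged play approaches the KKT set under Nesterov's schedule, and even without friction.
- We construct a three-player game with four actions per player in which A-MWU cycles whenever $\alpha\ll\mu\ll1$, where $\alpha$ is the step-size.

## 2 Preliminaries

**Notation.** Vectors have one block per simplex, and $a\equiv b$ means that $a-b$ is constant on each block. Scalar functions act coordinatewise. We write $g=\nabla f$ and
$$\|u\|^2=\sum_i\|u_i\|_1^2,\qquad D(x',x)=\sum_{i,j}x'_{ij}\log\frac{x'_{ij}}{x_{ij}}.$$
The function $D(\cdot,x)$ is 1-strongly convex in this norm, so $D(x',x)\ge\frac12\|x'-x\|^2$.

For quadratic $f$ with Hessian $A$, put $Q(u)=u^\top Au$. Let $L\ge0$ satisfy $Q(u)\le L\|u\|^2$ whenever each block of $u$ sums to zero. Negative curvature is not restricted.

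**Shahshahani gradient.** Let $|a|_x^2=\sum_i\operatorname{Var}_{x_i}(a_i)$. The Shahshahani gradient of $f$ at $x$ has norm $|g(x)|_x$.

**Exponential and logarithmic map.** As in [FPW22], $\mathrm{Exp}_x(a)$ is the blockwise normalization of $xe^a$, and $\mathrm{Log}_x(y)\equiv\log y-\log x$.

**KKT points.** A point $x$ is a KKT point if $\mathrm{gap}(x):=\max_{x'\in\mathcal M}\langle g(x),x-x'\rangle$ is zero. When $-f$ is the potential of a game, these are the Nash equilibria.

**Multiplicative Weights Update.** One step of MWU is $x\mapsto\mathrm{Exp}_x(-\alpha G(x))$, where $G=\chi(g)$. The *exponential step* has $\chi(a)=a$. The *linear step*, used in [FPW22], has $\chi(a)=-\alpha^{-1}\log(1-\alpha a)$.

## 3 Algorithm

Fix $\alpha,\beta,\mu>0$ with $\mu\alpha<1$, and let $s\in(0,1)$ solve $s(s+\beta)=(1+\beta)\mu\alpha$. By A-MWU we mean RAGD with these stationary parameters and the maps above, started from interior points $x_0,v_0$:
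$$\begin{aligned}
y_t&=\mathrm{Exp}_{x_t}\Big(\tfrac{s}{1+s+\beta}\,\mathrm{Log}_{x_t}v_t\Big),\\
x_{t+1}&=\mathrm{Exp}_{y_t}\big(-\alpha G(y_t)\big),\\
v_{t+1}&=\mathrm{Exp}_{y_t}\Big(\tfrac{1-s}{1+\beta}\,\mathrm{Log}_{y_t}v_t-\tfrac\alpha sG(y_t)\Big).
\end{aligned}$$
The pseudo-code printed in [FPW22] has $x_{t+1}-y_t$ in place of the last gradient term. We keep the term that RAGD prescribes and make no claim about that variant.

Eliminating $v_t$ (Appendix A) gives
$$\log x_{t+1}\equiv\log y_t-\alpha G(y_t),\qquad \log y_{t}\equiv\log x_{t}+m_{t}(\log x_{t}-\log x_{t-1}),\tag{1}$$
with constant *momentum* $m_t=m=\frac{1-s}{1+s+\beta}$ for $t\ge1$. Two ratios will matter:
$$h=\frac{\alpha}{1-m},\qquad\varepsilon=\frac{(1-m)^2}{\alpha}.$$
If $\beta\le\sqrt{\mu\alpha}$, as in the usual tuning $\beta=\frac15\sqrt{\mu\alpha}$, then $\varepsilon\le9\mu$ and $h\le\frac32\sqrt{\alpha/\mu}$.

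## 4 Convergence Analysis

In this section $f$ is quadratic. All proofs are in Appendix B.

Momentum is an average of past gradients. When $g$ is affine, this is the gradient at an average of past points. Given $\tau_{-1}\in(0,1]$, define $1/\tau_t=1+m_{t+1}/\tau_{t-1}$ and
$$X_0=y_0,\qquad W_t=X_t+\tau_t(y_t-X_t),\qquad X_{t+1}=X_t+\tau_t(y_{t+1}-X_t).$$
For constant momentum we take $\tau_t=1-m$ for all $t$.

**Lemma 1.** *With the exponential step,*
$$\log y_{t+1}\equiv\log y_t-\frac{\alpha}{\tau_t}\big(g(W_t)+e_t\big),\tag{2}$$
*where $e_t=\tau_tm_1\cdots m_{t+1}e$ for a fixed vector $e$. If $y_0=x_0$ and $\tau_{-1}=1$, we may take $e=0$.*

Thus, up to a transient, A-MWU on a quadratic is the accelerated mirror descent of Auslender and Teboulle [AT06]. A correspondence of this kind was used for a convex quadratic in [JST21]. Our main technical step is a Lyapunov function that needs no convexity. Put $\sigma_t=\tau_{t+1}(1-\tau_t)$ and
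$$\begin{aligned}
F(X,W)&=f(X)+f(W)-\tfrac12Q(W-X),\\
K_t(X,y)&=\frac{\tau_t(\tau_t+\sigma_t)}{\alpha}D(X,y)-\frac{\tau_t\sigma_t}{2}Q(y-X),\\
E_t&=F(X_t,W_t)+K_t(X_t,y_t),\\
\mathcal D_t&=D(X_t,y_{t+1})+D(y_t,y_{t+1}).
\end{aligned}$$

**Proposition 2.** *Suppose that (2) holds for some vectors $e_t$, that $\alpha L\le4/3$, and that $0\le1/\tau_{t+1}-1/\tau_t\le1$ for all $t$. Then $E_t$ is bounded below and*
$$E_{t+1}\le E_t-\frac{\tau_t^3}{3\alpha}\mathcal D_t-\big\langle e_t,\ (\tau_t+\sigma_t)(y_{t+1}-X_t)+\tau_t(y_{t+1}-y_t)\big\rangle.$$

To pass from descent to convergence we use the Łojasiewicz method [AMA05]. We apply it in the coordinates $\sqrt x$, in which the boundary of $\mathcal M$ causes no difficulty.

**Theorem 3.** *Let $f$ be quadratic and $m\in(0,1)$. Suppose that either*

*(a) the step is exponential and $\alpha L\le4/3$, or*

*(b) the step is linear and $h\le c_f$, where $c_f>0$ depends only on $f$ and $\mathcal M$.*

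*Then for every interior $(x_0,v_0)$, the sequences $x_t$ and $y_t$ converge to the same KKT point.*

**Remark.** The constant $4/3$ is sharp. Take $f=\frac L2(x_1-x_2)^2$ on one simplex with two actions. In the coordinate $z=\frac12\log(x_1/x_2)$, the exponential step is $z\mapsto z-\alpha L\tanh z$. If $\alpha L>4/3$ and $m$ is close to 1, the equation $\alpha L\tanh((1+2m)z)=(2+2m)z$ has a root $z>0$. Then $z_t=(-1)^tz$ solves (1).

**Corollary 4.** *In the setting of Theorem 3, for almost every $(x_0,v_0)$, the form $Q$ is positive semidefinite along the smallest face containing the limit.*

*In particular, consider a two-player or polymatrix potential game in which every unilateral change of pure action changes the potential. There A-MWU almost always converges to a strict pure Nash equilibrium.*

Proposition 2 also applies when the momentum tends to one. The next result is an analogue of the fictitious play theorem of [MS96].

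**Theorem 5.** *Let $f$ be quadratic. Run (1) from $y_0=x_0$ with the exponential step, $\alpha L\le4/3$, and any schedule $0\le m_1\le m_2\le\dots\le1$. Take $\tau_{-1}=1$ and set*
$$\Sigma_t=\sum_{k=0}^t\frac1{\tau_k},\qquad Y_t=\frac1{\Sigma_t}\sum_{k=0}^t\frac{W_k}{\tau_k}.$$
*Then $\mathrm{gap}(Y_t)\to0$.*

Here $Y_t$ is an average of $y_0,\dots,y_t$ whose weights depend only on the schedule.

## 5 An Example with Three Agents

**The game.** Three players choose actions in $\mathbb Z_4$ and share a symmetric payoff $\Phi$. It is zero when the three actions are distinct. Otherwise
$$\Phi(k,j,j)=\psi_{k-j},\qquad(\psi_0,\psi_1,\psi_2,\psi_3)=\big(0,\ 1,\ -\tfrac25,\ -\tfrac32\big).$$
Extend $\Phi$ trilinearly and put $f=-\Phi$.

The four unanimous profiles $(j,j,j)$ are saddle points. The Shahshahani gradient vanishes there, and a unilateral move to $j+1$ lowers $f$ while the other moves raise it. Let $\mathcal C$ be the closed polygon joining these profiles in cyclic order.

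**Theorem 6.** *Every local minimizer of $f$ is global, with value $-1$. Nevertheless, there is $c>0$ such that, for either step and all $h,\varepsilon\le c$, the following hold on a nonempty open set of pairs $(x_0,v_0)$, which includes pairs with $v_0=x_0$:*

1. *$f(y_t)\ge-1/3$ for all $t$.*
2. *All limit points of $y_t$ lie on $\mathcal C$, and all four unanimous profiles are limit points.*
3. *The fraction of time spent in any neighborhood of the set of unanimous profiles tends to one.*

On this set the stopping rule of [FPW22], which tests whether $|g(y_t)|_{y_t}$ is below a tolerance, fires for every positive tolerance. It never returns a point near a local minimizer.

**Why three agents.** At unanimous profiles each player sees the payoff matrix $(\psi_{k-j})$. In a symmetric two-player game with common payoffs this matrix must be symmetric. With three players it is arbitrary, so it can drive a cycle of the kind found by Shapley [Sha64].

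The potential compensates with a barrier between consecutive unanimous profiles. The barrier has bounded width in logarithmic coordinates, and momentum carries the players across it if they move together. The main work is to show that they stay synchronized.

**Remark.** Keeping the players identical gives single-agent A-MWU for the cubic $-\frac13\Phi(x,x,x)$. So Theorem 3 also fails in degree three on a single simplex.

## 6 Conclusion

For quadratic objectives, the convergence assumed in [FPW22] holds for every constant momentum. For cubic objectives, underestimating $\mu$ can destroy convergence for all small step-sizes, even when every local minimum is global.

The open set in Theorem 6 is small, and the proof uses the symmetry of the players. We do not know whether such cycles persist in generic three-player games. We also do not know whether the last iterate converges in Theorem 5.

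## Appendix A. Parameters of A-MWU

The stationary RAGD parameters are $\gamma=\mu s/(s+\beta)$ and $\bar\gamma=(1+\beta)\gamma=s^2/\alpha$. They give the coefficients in Section 3.

Identify points with their logarithms modulo $\equiv$. Then $v_t-y_t=\frac{1+\beta}{s}(y_t-x_t)$, so
$$v_{t+1}=y_t+\tfrac{1-s}{s}(y_t-x_t)+\tfrac1s(x_{t+1}-y_t)=x_t+\tfrac1s(x_{t+1}-x_t).$$
This proves (1). Define $x_{-1}$ so that (1) holds at $t=0$ with $m_0=m$. Then $(x_0,v_0)\mapsto(x_0,x_{-1})$ is a linear bijection.

Finally, $1-m=\frac{2s+\beta}{1+s+\beta}$ and $(2s+\beta)^2=\beta^2+4(1+\beta)\mu\alpha$. For $\beta\le\sqrt{\mu\alpha}$ this gives $\frac49\mu\alpha\le(1-m)^2\le9\mu\alpha$.

## Appendix B. Missing Proofs

### B.1 Proof of Lemma 1

Put $p_t=\log x_t-\log x_{t-1}$. By (1),
$$\log y_{t+1}-\log y_t\equiv m_{t+1}p_{t+1}-\alpha G(y_t),\qquad p_{t+2}\equiv m_{t+1}p_{t+1}-\alpha G(y_{t+1}).\tag{3}$$
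Here $G=g$ is affine and $m_{t+1}/\tau_{t-1}=(1-\tau_t)/\tau_t$. The second relation therefore gives, by induction,
$$p_{t+1}\equiv-\alpha\big(g(X_t)/\tau_{t-1}+m_1\cdots m_t\,e\big),$$
where the case $t=0$ defines $e$. The first relation then gives (2). If $y_0=x_0$, then $p_1\equiv-\alpha g(X_0)$, which proves the last claim. ∎

### B.2 Proof of Proposition 2

We drop the index $t$. Points at time $t+1$ carry a $+$, and scalars at time $t+1$ carry a prime. We use repeatedly that
$$\tfrac12Q(x'-x)\le\tfrac4{3\alpha}D(x',x).\tag{4}$$
Since $\sigma\le\tau$, the function $K_t(\cdot,y)$ is convex and nonnegative, and it vanishes at $y$. In particular $E_t$ is bounded below.

*An identity.* Put $u=y-X$, $w=y^+-X$ and $\delta=y^+-y$. Then
$$X^+-W=\tau\delta,\qquad W^+-X=(\tau+\sigma)w,\qquad W^+-W=\tau\delta+\sigma w.$$
The function $F$ is symmetric, and $F(\cdot,W)$ is affine with gradient $g(W)$. Hence
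$$\begin{aligned}
F(X^+,W^+)-F(X,W)&=\langle g(W^+),X^+-W\rangle+\langle g(W),W^+-X\rangle\\
&=\langle g(W),(\tau+\sigma)w+\tau\delta\rangle+\tau^2Q(\delta)+\tau\sigma\,\delta^\top Aw.
\end{aligned}$$
We have $2\delta^\top Aw=Q(w)+Q(\delta)-Q(u)$. By (2),
$$\begin{aligned}
\tfrac\alpha\tau\langle g(W)+e_t,w\rangle&=D(X,y)-D(X,y^+)-D(y^+,y),\\
\tfrac\alpha\tau\langle g(W)+e_t,\delta\rangle&=-D(y^+,y)-D(y,y^+).
\end{aligned}$$
Substituting these gives
$$E_{t+1}-E_t=-R_1-R_2-\langle e_t,(\tau+\sigma)w+\tau\delta\rangle,$$
where
$$\begin{aligned}
R_1&=\tau(2\tau+\sigma)\Big(\tfrac1\alpha D(y^+,y)-\tfrac12Q(\delta)\Big)+\tfrac{\tau^2}\alpha D(y,y^+),\\
R_2&=K_t(X,y^+)-K_{t+1}(X^+,y^+).
\end{aligned}$$

*The term $R_1$.* Applying (4) in both orders gives $\frac\alpha2Q(\delta)\le D(y^+,y)+\frac13D(y,y^+)$. Also $\tau-\sigma\ge\tau^2$. Thus
$$R_1\ge\frac{\tau(\tau-\sigma)}{3\alpha}D(y,y^+)\ge\frac{\tau^3}{3\alpha}D(y,y^+).$$

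*The term $R_2$.* By convexity,
$$K_{t+1}(X^+,y^+)\le(1-\tau)K_{t+1}(X,y^+)=\frac{\sigma(\tau'+\sigma')}{\alpha}D(X,y^+)-\frac{\sigma\sigma'}2Q(w).$$
Since $\sigma'\le\tau$, inequality (4) gives
$$\alpha R_2\ge\Big[\tau(\tau-\sigma)+\sigma(\tau-\tau')-\tfrac13\sigma(\tau-\sigma')\Big]D(X,y^+).$$
The hypothesis on $\tau_{t+2}$ implies $\sigma'\ge\tau'\frac{1-\tau'}{1+\tau'}\ge\tau'-2\tau'^2$. So the bracket is at least $\tau^3-\frac23\sigma\tau'^2\ge\tau^3/3$. ∎

### B.3 Proof of Theorem 3

*Two inequalities.* Let $H=\|\sqrt{x'}-\sqrt x\|_2$, so that $H^2\le\min\{D(x',x),2n\}$. Center each block of $a$ under $x$, and write $x'-x=2\sqrt x(\sqrt{x'}-\sqrt x)+(\sqrt{x'}-\sqrt x)^2$. This gives
$$|\langle a,x'-x\rangle|\le2|a|_xH+2\|a\|_\infty H^2.\tag{5}$$
Next, $D(\mathrm{Exp}_x(a),x)=\int_0^1\lambda\,|a|^2_{\mathrm{Exp}_x(\lambda a)}\,d\lambda$ and $\mathrm{Exp}_x(\lambda a)\ge e^{-2\|a\|_\infty}x$. Therefore
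$$|a|_x^2\le2e^{2\|a\|_\infty}D(\mathrm{Exp}_x(a),x).\tag{6}$$

*Step 1: descent.* Here $\tau=1-m$. We construct $U_t\ge0$ and constants $C_1,C_2,c_1>0$ such that, for large $t$,
$$\hat E_{t+1}\le\hat E_t-c_1d_t^2,\quad\text{where}\quad\hat E_t=E_t+C_1U_t+C_2m^t,\quad d_t^2=\mathcal D_t+U_t+m^t.\tag{7}$$
In case (a), $e_t=O(m^t)$, and Proposition 2 gives (7) with $U_t=0$.

In case (b), let $C$ denote constants that depend only on $f$ and $\mathcal M$. Since $\alpha=h\tau$ is small, $\tilde\chi=\chi-\mathrm{id}$ and its first two derivatives are bounded by $C\alpha$ on the range of $g$.

Write $X_t=\sum_ka_{tk}y_k$ and $W_t=\sum_kb_{tk}y_k$ for the defining convex combinations. Set $U_t=\sum_ka_{tk}\|y_k-X_t\|_2^2$. Then
$$U_{t+1}\le(1-\tau)U_t+2\tau\mathcal D_t,\qquad\sum_kb_{tk}\|y_k-W_t\|_2^2\le2U_t,\tag{8}$$
where the second bound uses $a_{tt}\ge\tau$.

The induction in B.1 gives (2) with $g(W_t)+e_t=\sum_kb_{tk}G(y_k)+O(m^t)$. By Taylor's theorem,
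$$e_t=\tilde\chi(g(W_t))+r_t,\qquad\|r_t\|_\infty\le C\alpha U_t+O(m^t).$$
For large $t$, inequality (6) at $x=y_{t+1}$ gives
$$|\chi(g(W_t))+r_t|_{y_{t+1}}\le Ch^{-1}\sqrt{\mathcal D_t}.$$
The map $\tilde\chi\circ\chi^{-1}$ is $C\alpha$-Lipschitz, so
$$|e_t|_{y_{t+1}}\le C\tau\sqrt{\mathcal D_t}+C\|r_t\|_\infty,\qquad\|e_t\|_\infty\le C\alpha+\|r_t\|_\infty.\tag{9}$$
By (5), the error term in Proposition 2 is at most $C\tau^2\mathcal D_t+C\tau\|r_t\|_\infty$. Hence
$$E_{t+1}\le E_t-\tau^2\Big(\frac1{3h}-C\Big)\mathcal D_t+C\alpha\tau U_t+O(m^t).$$
Take $C_1=(C+1)\alpha$ and $C_2$ large. By (8), inequality (7) follows once $h$ is below a constant that depends only on $f$ and $\mathcal M$.

*Step 2: finite length.* From now on, constants may depend on all the data. By (7), $d_t\to0$ and $\hat E_t$ eventually decreases to a limit, which we call $2f^*$.

By (2) and (6), and by (9) in case (b), we have $|g(W_t)|_{y_{t+1}}=O(d_t)$. Also $\|W_t-y_{t+1}\|=O(d_t)$. Therefore
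$$|g(y_{t+1})|_{y_{t+1}}=O(d_t).$$
Now (5) gives $\langle g(y_{t+1}),X_t-y_{t+1}\rangle=O(d_t^2)$. Both $X_{t+1}$ and $W_{t+1}$ lie on the segment from $X_t$ to $y_{t+1}$, so
$$\hat E_{t+1}=2f(y_{t+1})+O(d_t^2).$$
In particular $f(y_t)\to f^*$.

The function $q\mapsto f(q^2)$ is analytic on a compact product of spheres, and its gradient at $q=\sqrt x$ has norm $2|g(x)|_x$. The Łojasiewicz inequality gives $\theta\in[\frac12,1)$ such that $|f(x)-f^*|^\theta=O(|g(x)|_x)$ whenever $f(x)$ is close to $f^*$.

So $\kappa_t=\hat E_t-2f^*$ satisfies $\kappa_{t+1}^\theta=O(d_t)$. By (7) and concavity,
$$d_{t+1}^2\le C\,d_t\big(\kappa_{t+1}^{1-\theta}-\kappa_{t+2}^{1-\theta}\big),\quad\text{and so}\quad d_{t+1}\le\tfrac12d_t+\tfrac C2\big(\kappa_{t+1}^{1-\theta}-\kappa_{t+2}^{1-\theta}\big).$$
Thus $\sum d_t<\infty$. Since $\|y_{t+1}-y_t\|\le\sqrt2\,d_t$, the sequence $y_t$ converges to some $x^*$.

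*Step 3: the limit.* By (3), $\log y_{t+1}-\log y_t$ tends to $-hG(x^*)$ modulo $\equiv$. If $g_{ij}(x^*)>g_{ik}(x^*)$, then $y_{t,ij}/y_{t,ik}\to0$, so $x^*_{ij}=0$. Hence $x^*$ is a KKT point. The MWU step is continuous on $\mathcal M$ and fixes $x^*$, so $x_{t+1}\to x^*$. ∎

### B.4 Proof of Corollary 4

We use the standard invariant cone argument. In log-ratio coordinates the MWU step $T$ is analytic. Its Jacobian extends continuously to $\mathcal M$ and is the identity at the vertices. So the map $\Psi:(x_t,x_{t-1})\mapsto(x_{t+1},x_t)$ has nonzero Jacobian determinant almost everywhere, and preimages of null sets under $\Psi$ are null.

Let $x^*$ be a KKT point such that $Q$ takes a negative value along its face. Take ratios against actions in the support of $x^*$. Split the coordinates into $z$, for the supported actions, and $\ell$, for the others. As the base point tends to $x^*$,
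$$DT\to\begin{pmatrix}I-\alpha\Lambda\hat AB&0\\ *&I\end{pmatrix}.$$
Here $\hat A$ is the matrix of $Q$ on the face. The matrix $B$ is the block diagonal, positive definite Jacobian of the face's probabilities with respect to $z$. The matrix $\Lambda$ is a positive scalar on each block.

The matrix $\Lambda\hat AB$ is similar to $(\Lambda B)^{1/2}\hat A(\Lambda B)^{1/2}$, so the upper left block has an eigenvalue $\lambda>1$. The polynomial $\rho^2-\lambda(1+m)\rho+\lambda m$ is negative at $\rho=1$. Hence the corresponding limit $J$ of $D\Psi$ has a nontrivial unstable subspace $E^u$.

The states with zero $z$-components form a $J$-invariant subspace with eigenvalues $1$ and $m$. Choose a closed cone around $E^u$ that meets this subspace only at zero. In an adapted norm, all matrices close to $J$ preserve this cone and expand the $E^u$-component by a fixed factor greater than one.

Take a small neighborhood $\mathcal N$ of $x^*$ of the form $\{|z-z^*|<\nu,\ \max\ell<-1/\nu\}$. The states with $y_t\in\mathcal N$ form a convex set on which $D\Psi$ is close to $J$.

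Suppose two orbits have $y_t\in\mathcal N$ forever and initially differ by a nonzero vector of $E^u$. By the mean value formula their difference grows exponentially inside the cone. Its $z$-components are then unbounded, which is impossible. By Fubini's theorem, the states whose orbits stay in $\mathcal N$ form a null set. Countably many such neighborhoods cover all the points $x^*$ in question. Taking preimages under the powers of $\Psi$ proves the first claim.

In a polymatrix game the diagonal blocks of $A$ vanish. So $Q\ge0$ along a face forces $Q=0$ along it. At a KKT point this makes $f$ constant on the smallest face containing the point. Under the stated hypothesis that face is a vertex, and the equilibrium is strict. ∎

### B.5 Proof of Theorem 5

Put $\Gamma_t=1/\tau_t$. By induction $0\le\Gamma_t-\Gamma_{t-1}\le1$, and hence $\Gamma_t^2\le2\Sigma_t$. Lemma 1 and Proposition 2 give $\sum\tau_t^3\mathcal D_t<\infty$.

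Let $\lambda_t=\Gamma_t/\Sigma_t$. Then $\lambda_t/\Sigma_t\le4\tau_t^3$ and $\lambda_t^2\le\sqrt2\,\Gamma_t\Sigma_t^{-3/2}$. By the Abel–Dini theorem,
$$\sum\lambda_t=\infty,\qquad\sum\lambda_t^2<\infty,\qquad\sum\lambda_t/\Sigma_t<\infty.$$

Summing (2) gives $\log y_{t+1}\equiv\log y_0-\alpha\Sigma_tg(Y_t)$. With convexity of $D(\cdot,y_{t+1})$, this yields
$$\alpha\Sigma_t\max_{x\in\mathcal M}\langle g(Y_t),W_t-x\rangle\le D(W_t,y_{t+1})+C\le\mathcal D_t+C.$$
Since $Y_t-Y_{t-1}=\lambda_t(W_t-Y_{t-1})$,
$$\begin{aligned}
f(Y_t)-f(Y_{t-1})&=\lambda_t\langle g(Y_t),W_t-Y_t\rangle+O(\lambda_t^2)\\
&\le-\lambda_t\,\mathrm{gap}(Y_t)+\frac{\lambda_t(\mathcal D_t+C)}{\alpha\Sigma_t}+O(\lambda_t^2).
\end{aligned}$$
Therefore $\sum\lambda_t\,\mathrm{gap}(Y_t)<\infty$, and $\liminf\mathrm{gap}(Y_t)=0$.

The gap changes by $O(\lambda_t)$ in step $t$. For any $a>0$, each late passage from below $a$ to above $2a$ thus adds at least a fixed positive amount to the sum. There are only finitely many such passages, so $\mathrm{gap}(Y_t)\to0$. ∎

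### B.6 Proof of Theorem 6

**Local minimizers.** From any pure profile with $\Phi<1$, one player can raise the payoff to 1. At $(k,j,j)$ the first player moves to $j+1$. Three distinct actions contain a pair $j,j+1$, and the remaining player moves to $j$.

Suppose that some player, say player 1, mixes at a local minimizer. By multilinearity, $\Phi$ is constant on the face of that point. The $\psi_l$ are distinct, so the other two players have disjoint supports, and the constant is $-\frac25$ or $0$.

- If it is $-\frac25$, the others play a pure pair $(j,j+2)$, and player 1 gains by playing $j+1$.
- If it is $0$, all three supports are disjoint, so the others are pure. Against $(j,j+1)$, player 1 gains by playing $j$. Against $(j,j+2)$, the player at $j$ gains by moving to $j+1$.

Each case is a contradiction, so every local minimizer has value $-1$.

**Coordinates.** Below, $o(1)$ refers to $h,\varepsilon\to0$, and all estimates are uniform along the orbit. Note that $1-m=h\varepsilon$ and $\alpha=h^2\varepsilon$. We count each iteration as $h$ units of *time*.

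For each player let $\zeta_t\equiv\log y_t$, $hq_t\equiv\log x_t-\log x_{t-1}$ and $P_t=-G(y_t)$. By (3) we can choose representatives in $\mathbb R^4$ such that
$$q_{t+1}=mq_t+(1-m)P_t,\qquad\zeta_{t+1}=\zeta_t+h\big[m^2q_t+(1-m^2)P_t\big].\tag{10}$$
We have $\|P_t\|_\infty\le2$, so the bound $\|q_t\|_\infty\le2$ persists once it holds. Then $q$ changes by at most $4\varepsilon$ per unit time, and $\zeta$ moves with velocity $q+o(1)$. Unmarked variables refer to player 1, and superscripts $i=2,3$ refer to the others.

Put $R=\varepsilon^{-2}$, $r=\varepsilon^{-1/2}$ and $\psi^j=(\psi_{k-j})_{k\in\mathbb Z_4}$. The *leads* of action $j$ are $a_l=\zeta_j-\zeta_{j+l}$ for $l=1,2,3$. A *checkpoint of type $j$* is a state with
$$|a_1-R|<1,\qquad a_2>R,\qquad a_3>R/4,\qquad\|q-\psi^j\|_\infty<\varepsilon.$$

**Step 1: from one checkpoint to the next.** Assume for now that $\zeta-\zeta^i$ has size at most 1 modulo constants, for $i=2,3$. Whenever all leads of an action $j$ are at least $r$,
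$$P=\psi^j+O(e^{-r}+\alpha)=\psi^j+o(\varepsilon).$$
Start at a checkpoint of type $j$. The motion has three phases, which together form a *stage*.

*Approach.* While $a_1>r$, induction in (10) gives $q=\psi^j+o(1)$. The leads change at rates $-1$, $\frac25$ and $\frac32$, up to $o(1)$. This phase lasts $(1+o(1))R$, and it ends with $a_2,a_3\ge(1.4-o(1))R$.

*Crossing.* This phase consists of the next $\lceil3r/h\rceil$ iterations. Whatever $P$ is, $q$ changes by $O(r\varepsilon)=o(1)$. So $a_1$ keeps falling at rate $1+o(1)$, and it ends at $-(2+o(1))r$. The leads $b_l$ of action $j+1$ now satisfy $b_1,b_2\ge1.35R$ and $b_3\ge r$.

*Departure.* While all $b_l\ge r$, after a further time $T$ we have
$$q=\vartheta\psi^j+(1-\vartheta)\psi^{j+1}+o(1),\qquad0\le\vartheta\le e^{-\varepsilon T}.$$
So $b_3$ rises at rate at least $1-o(1)$. Up to a total displacement $O(1/\varepsilon)=o(R)$, the three leads change at rates $-1+o(1)$, $\frac25+o(1)$ and $\frac32+o(1)$. They therefore stay at least $r$ until $b_1$ first drops to $R$ or below, which ends the phase. This takes time at least $0.3R$. By then $q=\psi^{j+1}+o(\varepsilon)$, so we are at a checkpoint of type $j+1$.

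Let $\rho_t=1-\max_ky_{t,k}$, which is at most $\sum_le^{-a_l}$ for the leads of any action. The rates above give
$$\sum_{\text{approach and departure}}h\rho_t=o(1),\qquad\sum_{\text{crossing}}h\rho_t=O(1).\tag{11}$$
The departure may be arbitrarily long, but each of its three sums $\sum he^{-b_l}$ is dominated by a geometric series of total $O(e^{-r})$.

**Step 2: the players stay synchronized.** For $i=2,3$, define in $\mathbb R^4/\mathbb R\mathbf 1$
$$\delta_t=\zeta_t-\zeta_t^i,\qquad\eta_t=(q_t-q_t^i)/\varepsilon,\qquad\omega_t=\delta_t+m^2\eta_t.$$
Let $\Pi(\zeta)=\Phi(\cdot,y,y)$, where $y$ is the normalization of $e^\zeta$. By symmetry, the payoff vectors of players 1 and 2 differ by $-\Phi(\cdot,y-y^2,y^3)$, and similarly for player 3. The first two derivatives of $\zeta\mapsto y$ are $O(\rho_t)$ within distance 1 of $\zeta_t$.

So if both vectors $\delta_t$ have size at most $\nu\le1$, the mean value formula gives
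$$P_t-P_t^i=-M_t\delta_t,\qquad M_t=\tfrac12D\Pi(\zeta_t)+O\big((\nu+\alpha)\rho_t\big)=O(\rho_t).$$
Then (10) becomes
$$\begin{aligned}
\omega_{t+1}&=\omega_t-hM_t\delta_t,\\
\eta_{t+1}&=m\eta_t-hM_t\delta_t,\\
\delta_{t+1}&=\delta_t+O\big(h\varepsilon(|\omega_t|+|\eta_t|)\big).
\end{aligned}\tag{12}$$

Let $S$ be the larger of the two values of $|\omega|+|\eta|$ at the checkpoint, and suppose $S<\varepsilon$. By (11) and Gronwall's inequality, $|\omega_t|+|\eta_t|=O(S)$ up to and including the first iteration at which the assumption of Step 1 could fail. So that assumption holds throughout the stage, with $\nu=O(\varepsilon)$.

During the crossing, actions other than $j$ and $j+1$ have weight $O(e^{-R})$. Up to an error of that size in value and derivative, $\Pi(\zeta)=\pi(\zeta_{j+1}-\zeta_j)$. Here $\pi(-\infty)=\psi^j$, $\pi(+\infty)=\psi^{j+1}$, and $\pi',\pi''$ decay exponentially. The argument of $\pi$ runs from about $-r$ to about $2r$ in steps $h(1+o(1))$. A Riemann sum gives
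$$\sum_{\text{crossing}}hM_t=N_j+o(1),\qquad N_j\delta=\tfrac12(\psi^{j+1}-\psi^j)(\delta_{j+1}-\delta_j).$$

Now follow (12) through the stage, starting from $\omega=\bar\omega$.

- After the approach, $\omega=\bar\omega+o(S)$ and $\eta=o(S)$, by (11) and $\varepsilon R\to\infty$.
- Throughout the crossing, $\delta=\bar\omega+o(S)$, because $r\varepsilon\to0$. So $\omega$ becomes $(I-N_j)\bar\omega+o(S)$.
- During the departure, $\omega$ changes by $o(S)$ and $\eta$ returns to $o(S)$.

At a checkpoint of type $j$, use the coordinates $u_l=\omega_{j+l}-\omega_j$. Listed from action $j$ onward, $\psi^{j+1}-\psi^j=(-\frac32,-1,\frac75,\frac{11}{10})$. So $I-N_j$, read from type $j$ coordinates to type $j+1$ coordinates, is
$$\mathcal T=\begin{pmatrix}-2.2&1&0\\-2.05&0&1\\-0.75&0&0\end{pmatrix}.$$

Its characteristic polynomial is $p(\lambda)=\lambda^3+2.2\lambda^2+2.05\lambda+0.75$. This polynomial is increasing, since $4.4^2<12\cdot2.05$. We have $p(-0.9)=-0.042$ and $p(-0.8)=0.006$, so its only real root lies in $(-0.9,-0.8)$. The other two roots have squared modulus below $0.75/0.8$. Hence $\mathcal T$ has spectral radius below $0.97$.

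Fix a norm in which $\|\mathcal T\|\le0.98$, and use it to define $S$. For small $h$ and $\varepsilon$, each stage multiplies $S$ by at most $0.99$. By induction the stages continue forever, and $\delta_t\to0$.

**Step 3: conclusion.** Start all players at rest at the same point, with all leads of action $0$ equal to $2R$. The players remain identical. The departure argument, with initial velocity $0$, brings them to a checkpoint with $S=0$. By continuity, all nearby initial pairs reach a checkpoint with $S<\varepsilon$. A small neighborhood of this initial pair is the required open set.

Along these orbits $y_t$ is always within $o(1)$ of $\mathcal C$. On an edge of $\mathcal C$, with weight $\lambda$ on action $j+1$,
$$\Phi=3\lambda(1-\lambda)\big(1-\tfrac52\lambda\big)\le\tfrac3{10}.$$
This proves item 1.

Let $T_k\ge R$ be the time between crossings $k$ and $k+1$. During this interval the third lead grows to $(\frac32+o(1))T_k$. It becomes the second lead in the next interval, where it loses at most $o(R)$. It becomes the first lead in the interval after that, where it falls at rate $1+o(1)$. Hence $T_{k+2}\ge1.4\,T_k$.

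In interval $k$ the second lead is at least $T_{k-1}$, and the first and third leads sum to at least $T_k/2$. All three leads are at least a fixed multiple of $\min\{T_{k-1},T_k\}$ at the midpoint of the interval. The crossings have bounded duration and $\delta_t\to0$, so item 2 follows.

Finally, by (11) the sum of $\rho_t$ over a stage is bounded, while the lengths $T_k$ tend to infinity. The time average of $\rho_t$ therefore tends to zero, which proves item 3. ∎
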